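# Tight bounds for a vector Wolfe line search that works with one objective at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucambio Pérez and Prudente compute a step-size satisfying the strong vector Wolfe conditions by repeatedly applying a scalar inner solver to one of $p$ scalar functions. They proved that this process is finite. Here, we determine how fast the choice of the inner solver can make it. We consider possibly nonconvex multiobjective problems with Lipschitz derivatives, with normalized constant $\kappa$, once a bracketing interval is known. For fixed $p$, the best achievable worst-case number of evaluations has exact order $(\log\kappa)^p/(\log\log\kappa)^{p-1}$. The lower bound holds for randomized solvers with unlimited memory and for every rule that selects a violated objective. The upper bound is attained by a deterministic solver that does not know $\kappa$. When $p=\lceil\sqrt{\log\kappa}\,\rceil$, the best cost is $\exp(\Theta(\sqrt{\log\kappa}))$. Hence no inner solver makes the algorithm polynomial in $p$ and $\log\kappa$.

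**Keywords:** line search algorithm; Wolfe conditions; vector optimization; evaluation complexity; lower bounds.

**Mathematics Subject Classification:** 90C29, 90C60, 65K05

## 1 Introduction

Many descent methods for vector optimization need a step-size that decreases all objectives sufficiently and also satisfies a curvature condition. These vector Wolfe conditions were introduced by Lucambio Pérez and Prudente [6], who later gave a line search algorithm for them [7]. After bracketing a solution, their algorithm picks one scalar function for which the current step-size is too long. An *inner solver* computes a shorter step-size that satisfies the scalar Wolfe conditions for that function. Another function may reject the new step-size, and then the process is repeated.

An attractive feature of this design is that any scalar Wolfe search can serve as the inner solver. The code of [7] uses that of Moré and Thuente [9]. Theorem 2 of [7] shows that the number of outer iterations is finite whenever the inner solver terminates. Its proof is by contradiction and provides no bound.

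Related work addresses other questions. Existence of Wolfe step-sizes for cones that are not finitely generated, left open in [7], is treated in [4, 8]. For a single strongly convex objective, evaluation bounds for Wolfe searches of bisection type appear in [3, 5]. Oliveira and Takahashi [11] proposed a multiobjective method that needs only one scalar Armijo-type search per iteration. Sampaio [12] transferred scalar lower bounds to the problem of finding approximately Pareto stationary points. We are not aware of a published bound on what the algorithm of [7] can achieve with the best inner solver.

We answer this question for the *selection phase* of that algorithm, that is, the part that follows the bracketing. Let $p$ be the number of objectives, which may be nonconvex, and let $\kappa$ be a normalized Lipschitz constant of their derivatives along the search direction. We allow the inner solver to be randomized and to remember all previous evaluations of all objectives. The restriction inherited from [7] is that a call evaluates only the objective it was given. Our results are the following.

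1. For fixed $p$, the least worst-case number of evaluations has order
$$\frac{(\log\kappa)^p}{(\log\log\kappa)^{p-1}}.$$
2. Fix $p$ and $\theta\in(0,1)$ with $1/\theta$ not an integer, and allow $\kappa^\theta$ evaluations. For large $\kappa$, the least worst-case number of calls to the inner solver is exactly $\binom{p+h-1}{h}$, where $h=\lceil1/\theta\rceil$.
3. For $2\le p\le\kappa$, we determine the least cost up to a polynomial. It is $\exp(\Theta(\sqrt{\log\kappa}))$ for $p=\lceil\sqrt{\log\kappa}\,\rceil$.

For comparison, ordinary bisection applied to all objectives together needs $O(p\log\kappa)$ evaluations. Thus the lower bounds measure the price of working with one objective at a time.

Some of our tools have earlier counterparts. Hiding a minimizer in nested intervals is a classical device for one-dimensional lower bounds, see Nemirovsky and Yudin [10]. We treat randomized solvers by averaging over random instances, as in Yao [13]. Binomial trade-offs occur in the work of Bentley and Saxe [1] on data structures. A squared logarithmic lower bound for a different nested search problem, that of Tarski fixed points, is proved in [2]. Our proofs do not depend on results from these works.

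Section 2 fixes the model. Section 3 presents the new inner solver and its analysis. Section 4 constructs the hard instances. Section 5 combines the two bounds, and Section 6 discusses their scope.

**Notation.** The symbol $\log$ denotes the natural logarithm, and $\mathcal I:=\{1,\dots,p\}$. For integers $p,h\ge1$, we write
$$M(p,h):=\binom{p+h-1}{h}.$$
The parameters $0<\rho<\bar\rho<\bar\sigma<\sigma<1$ are fixed throughout, and implied constants may depend on them.

## 2 Preliminaries

Let $F$ be a continuously differentiable vector function, and let $w_1,\dots,w_p$ generate the positive polar of the ordering cone. Given a descent direction $d$ at $x$, the algorithm of [7] works with the functions $\phi_i(\alpha)=\langle w_i,F(x+\alpha d)\rangle$. In multiobjective optimization these are the objectives along the search ray. Our upper bounds apply to every finitely generated cone. Our lower bounds concern the multiobjective case, in which any $p$ functions can occur.

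Let $\phi'_{\max}(0):=\max_i\phi_i'(0)<0$. Suppose that the selection phase starts at the step-size $\beta$ and that each $\phi_i'$ is $L$-Lipschitz on $[0,\beta]$. Replacing $\phi_i(\alpha)$ by $(\phi_i(\beta\alpha)-\phi_i(0))/(\beta|\phi'_{\max}(0)|)$, we may assume that $\beta=1$, $\phi_i(0)=0$ and $\phi'_{\max}(0)=-1$. The Lipschitz constant becomes
$$\kappa=L\beta/|\phi'_{\max}(0)|.$$
The strong Wolfe conditions of [7] now read
$$\phi_i(\alpha)\le-\rho\alpha\ \text{ for all } i\in\mathcal I,\qquad \Big|\max_{i\in\mathcal I}\phi_i'(\alpha)\Big|\le\sigma. \tag{1}$$
We say that $i$ is *violated* at $\alpha$ if
$$\phi_i(\alpha)>-\rho\alpha\quad\text{or}\quad\phi_i'(\alpha)>\sigma,$$
and that $\alpha$ is *acceptable* for $i$ if
$$\phi_i(\alpha)\le-\bar\rho\alpha\quad\text{and}\quad|\phi_i'(\alpha)|\le\bar\sigma.$$
An index is never violated at a point that is acceptable for it.

For $\kappa\ge1$, let $\mathcal P(p,\kappa)$ be the set of tuples $\Phi=(\phi_1,\dots,\phi_p)$ of functions on $[0,1]$ with $\kappa$-Lipschitz derivatives such that $\phi_i(0)=0$ for all $i$, $\phi'_{\max}(0)=-1$, and some index is violated at $1$.

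---

**Algorithm 1:** The selection phase of [7]

**Step 0.** Set $\alpha_0=1$ and $k\leftarrow0$.

**Step 1.** Evaluate all functions at $\alpha_k$. If no index is violated, **stop**.

**Step 2.** Set $k\leftarrow k+1$ and choose an index $i_k$ violated at $\alpha_{k-1}$. Call the inner solver to obtain $\alpha_k\in(0,\alpha_{k-1})$ acceptable for $i_k$. Go to Step 1.

---

For $k\ge1$ we have $\max_i\phi_i'(\alpha_k)\ge-\bar\sigma$. Hence the test at Step 1 is equivalent to (1), which is the test used in [7].

An *evaluation* returns $\phi_i(\alpha)$ and $\phi_i'(\alpha)$ for one $i$ and one $\alpha$. An *implementation* of Algorithm 1 consists of a rule for choosing $i_k$ and an inner solver that, during call $k$, evaluates only $\phi_{i_k}$. Every decision may be any measurable function of $p$, $\kappa$, the data at $\alpha=0$, all previous evaluations, and a random seed. On instances in $\mathcal P(p,\kappa)$, a call that ends must return a point as required at Step 2.

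The *cost* of a run is its total number of evaluations, and is infinite if the run does not end. We define
$$E(p,\kappa):=\inf_{\text{implementations}}\ \sup_{\Phi\in\mathcal P(p,\kappa)}\ \mathbb E[\text{cost on }\Phi].$$

We call $\alpha$ *safe* for $i$ if
$$\phi_i(\alpha)\le-\bar\rho\alpha\quad\text{and}\quad\phi_i'(\alpha)\le-\bar\rho.$$
The point $0$ is safe for every index and acceptable for none. Set
$$\delta:=\min\{\bar\rho-\rho,\ \bar\sigma-\bar\rho\}/\kappa<1.$$

**Lemma 1.** *Let $\Phi\in\mathcal P(p,\kappa)$, let $a$ be safe for $i$, and let $a\le b\le\min\{a+\delta,1\}$.*

*(a) The index $i$ is not violated at $b$.*

*(b) If $a$ is not acceptable for $i$, then $b$ is safe for $i$.*

*Proof.* On $[a,b]$ we have $\phi_i'\le-\bar\rho+\kappa\delta\le-\rho$. Thus $\phi_i(b)\le-\bar\rho a-\rho(b-a)\le-\rho b$, which proves (a). In case (b) we have $\phi_i'(a)<-\bar\sigma$. Hence $\phi_i'\le-\bar\rho$ on $[a,b]$, and $\phi_i(b)\le-\bar\rho b$. $\square$

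Lemma 1 justifies the comparison with bisection made in the introduction. Bisect $[0,1]$, keeping the left endpoint safe for all indices and the right endpoint not safe for some index. After $\lceil\log_2(1/\delta)\rceil$ steps, the left endpoint is acceptable for some index by part (b), so it satisfies (1). This takes $p\lceil\log_2(1/\delta)\rceil$ evaluations. It is not an implementation of Algorithm 1.

## 3 An inner solver with counters

Fix integers $B_1,B_2,\ldots\ge2$, and put $\eta_0:=1$ and $\eta_s:=1/(B_1\cdots B_s)$. For $b\in[0,1]$ and $s\ge1$, let $\lfloor b\rfloor_s$ be the largest multiple of $\eta_s$ not exceeding $b$. Put $\lfloor b\rfloor_0:=0$. For $s\ge1$, define
$$G_s(b):=\{\text{multiples of }\eta_s\text{ in the interval }[\lfloor b\rfloor_{s-1},\,b]\}.$$

---

**Algorithm 2:** The inner solver

The counters $q_1,\dots,q_p$ are zero before the first call and are kept between calls. The input is the current step-size $b$ and an index $i$ violated at $b$.

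**Step 0.** *Initialization*

Set $q\leftarrow q_i$ and $a\leftarrow\lfloor b\rfloor_q$.

**Step 1.** *Scanning two grids*

For $s=q+1$ and then for $s=q+2$: while $a+\eta_s<b$ and $a+\eta_s$ is safe for $i$, set $a\leftarrow a+\eta_s$.

**Step 2.** *Bisection*

Set $\hat b\leftarrow\min\{a+\eta_{q+2},b\}$. While $a$ is not acceptable for $i$, evaluate $\phi_i$ at the midpoint of $[a,\hat b]$. The midpoint replaces $a$ if it is safe for $i$, and replaces $\hat b$ otherwise.

**Step 3.** *Updating the counters*

Set $q_i\leftarrow q+2$, and $q_j\leftarrow\min\{q_j,q+1\}$ for $j\ne i$. Return $a$.

---

The counter $q_j$ records on how many grids the points just below the current step-size are known to be safe for $j$. A call keeps the step-size in its cell of width $\eta_q$. Therefore the other functions keep what they know about the first $q+1$ grids. The next lemma makes this precise.

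**Lemma 2.** *Let $\Phi\in\mathcal P(p,\kappa)$, and use Algorithm 2 as the inner solver. At the start of each call,*
$$\text{every point of }G_s(b)\text{ is safe for }j,\qquad\text{for all }j\in\mathcal I\text{ and }1\le s\le q_j. \tag{2}$$
*The call returns a point of $(0,b)$ acceptable for $i$, after at most $B_{q+1}+B_{q+2}+\lceil\log_2(1/\delta)\rceil+1$ evaluations.*

*Proof.* Property (2) is vacuous at the first call. Assume that it holds at the start of some call. Let $a_q:=\lfloor b\rfloor_q$, and let $a_{q+1}$ and $a_{q+2}$ be the values of $a$ after the two scans. Put $b_s:=\min\{a_s+\eta_s,b\}$, so that $b_q=b$.

The point $a_q$ is safe for $i$, because it is $0$ or belongs to $G_q(b)$. The point $b$ is not safe for $i$, because $i$ is violated there. It follows from Step 1 that, for $s=q,q+1,q+2$, the point $a_s$ is a safe multiple of $\eta_s$, $a_s<b_s$, and $b_s$ is not safe.

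Scan $s$ cannot advance $a$ to $b_{s-1}$ or beyond, since $b_{s-1}$ is either $b$ or a multiple of $\eta_s$ that is not safe. Hence the scan makes at most $B_s$ evaluations, and $[a_s,b_s)\subset[a_{s-1},b_{s-1})$.

During Step 2, $a$ is safe and $\hat b$ is not. By Lemma 1(b), $a$ is acceptable as soon as $\hat b-a\le\delta$. Allowing one evaluation at $a_q$, we obtain the stated count. The returned point $b'$ lies in $[a_{q+2},b_{q+2})$, and it is positive because $0$ is not acceptable.

It remains to verify (2) for $b'$ and the new counters. By the nesting above, $\lfloor b'\rfloor_s=a_s$ for $s=q,q+1,q+2$. In particular, $\lfloor b'\rfloor_s=\lfloor b\rfloor_s$ for all $s\le q$. Since $b'<b$, we get $G_s(b')\subset G_s(b)$ for $1\le s\le q+1$. This proves (2) for $j\neq i$, and for $j=i$ with $s\le q$. For $s=q+1,q+2$, the set $G_s(b')$ consists of the values taken by $a$ during scan $s$, and these are safe for $i$. $\square$

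**Theorem 1.** *Let $\Phi\in\mathcal P(p,\kappa)$, and let $h\ge1$ satisfy $\eta_h\le\delta$. With Algorithm 2 as inner solver and any choice of violated indices, Algorithm 1 stops after at most $M(p,h)$ calls. Its cost is at most*
$$p+M(p,h)\Big(2\max_{s\le h+1}B_s+\lceil\log_2(1/\delta)\rceil+p+1\Big). \tag{3}$$

*Proof.* Every call has $q\le h-1$. Otherwise, by (2), the point $\lfloor b\rfloor_q$ would be safe for $i$ and within $\eta_q\le\delta$ of $b$, contradicting Lemma 1(a).

Let $D_k$ be the multiset of the $p-1$ counters $q_j$, $j\ne i_k$, after call $k$. By Step 3, its elements belong to $\{0,\dots,h\}$ and are strictly smaller than $q_{i_k}$.

Suppose that there is a call $k+1$. Then $i_{k+1}\ne i_k$, so the counter $q$ used in this call is an element of $D_k$. We obtain $D_{k+1}$ by replacing this element with $q_{i_k}\ge q+1$ and then capping all elements at $q+1$. The multiplicities of $0,\dots,q-1$ do not change, and the multiplicity of $q$ drops by one.

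Thus the vector of multiplicities of $0,\dots,h$ decreases strictly in the lexicographic order, and the multisets $D_k$ are distinct. There are exactly $M(p,h)$ multisets of size $p-1$ with elements in $\{0,\dots,h\}$. This bounds the number of calls. Lemma 2, together with the $p$ evaluations at each $\alpha_k$, gives (3). $\square$

## 4 A lower bound for every inner solver

Each objective in our examples is the line $-\alpha$ with several V-shaped notches cut into it. The bottom of each notch, except the last, lies on the rising side of the next notch, which belongs to another objective. Algorithm 1 therefore moves from one notch to the next, unless the inner solver discovers a later notch of the objective it is working on. We make this unlikely by placing a much wider notch, with a random bottom, between the two.

### 4.1 The order of the notches

A notch is described by a pair $(c,s)$, where $c$ is its objective and $s$ is its *level*. Smaller levels will correspond to wider notches.

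**Lemma 3.** *For all $p,h\ge1$, there is a sequence of $M(p,h)$ pairs $(c_k,s_k)\in\mathcal I\times\{1,\dots,h\}$ such that*
$$k<l\ \text{ and }\ c_k=c_l\quad\Longrightarrow\quad s_j<s_l\ \text{ for some } j\text{ with }k<j<l. \tag{4}$$

*Proof.* For $p=1$ take one pair, and for $h=1$ take $(1,1),\dots,(p,1)$. Let $p,h\ge2$. By induction on $p+h$, take a sequence $U$ for $(p-1,h)$ and a sequence $V$ for $(p,h-1)$. Permute the indices in $V$ so that its first index is $p$. Increase all its levels by one, and then reset the level of its first pair to $1$. The modified $V$ still satisfies (4), because the level of the first pair plays no role there.

Consider $U$ followed by $V$. Suppose that position $k$ lies in $U$, position $l$ lies in $V$, and $c_k=c_l$. Then $c_l\ne p$, so $l$ is not the first position of $V$ and $s_l\ge2$. The first position of $V$ serves as $j$ in (4). Finally, the length is $M(p-1,h)+M(p,h-1)=M(p,h)$. $\square$

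For instance, for $p=3$ and $h=2$ one may take
$$(1,1),\ (2,1),\ (1,2),\ (3,1),\ (1,2),\ (2,2).$$
Every initial segment of a sequence satisfying (4) also satisfies (4).

### 4.2 The shape of a notch

Function values must not reveal the bottom of a notch too quickly. Let $n\ge0$. Choose $\xi_0$ uniformly in $[1,3]$ and, independently, $\omega=(\xi_1,\dots,\xi_n)$ uniformly in $\{1,3\}^n$. Define closed intervals
$$[0,1]=J_{-1}\supset J_0\supset\dots\supset J_n,\qquad |J_\nu|=5^{-\nu-1},$$
by requiring that the left and right components of $J_{\nu-1}\setminus J_\nu$ have lengths $\xi_\nu|J_\nu|$ and $(4-\xi_\nu)|J_\nu|$, respectively.

Let $u:\mathbb R\to\mathbb R$ be the continuous piecewise linear function with $u(0)=0$ and the following slopes:

- $4-\xi_\nu$ on the left component and $-\xi_\nu$ on the right component of $J_{\nu-1}\setminus J_\nu$, for $0\le\nu\le n$;
- $1$ on the left half and $-1$ on the right half of $J_n$;
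- $0$ outside $[0,1]$.

The integral of $u'$ over each $J_\nu$ is zero. Let $\tau$ be the midpoint of $J_n$. Then the following properties hold.

**(U1)** The function $u$ is nonnegative and vanishes outside $[0,1]$. Almost everywhere, $1\le u'\le3$ on $(0,\tau)$ and $-3\le u'\le-1$ on $(\tau,1)$.

**(U2)** We have $\tau\in J_0\subset[1/5,4/5]$. Since $\tau-\xi_0/5$ depends only on $\omega$, the density of $\tau$ is at most $5/2$.

**(U3)** The interval $J_\nu$ and the values of $u$ outside it depend only on $\xi_0,\dots,\xi_\nu$.

### 4.3 The instances

Fix integers $p,h,T\ge1$, $n\ge0$ and $1\le m\le M(p,h)$, and assume that
$$\kappa\ \ge\ 3200\,m\,5^n\,(80\,m^2T)^{h-1}. \tag{5}$$
Take the first $m$ pairs $(c_k,s_k)$ given by Lemma 3, and independent copies $(u_k,\tau_k)$ of $(u,\tau)$. Set
$$R:=20m^2T,\qquad \ell_k:=\frac{R^{1-s_k}}{2m},\qquad \varepsilon:=\frac{5^{-n}R^{1-h}}{100m}.$$
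Thus $\varepsilon\le5^{-n}\ell_k/50$ for all $k$. Starting from $z_0:=1$, define for $k=1,\dots,m$
$$r_k:=z_{k-1}+2\varepsilon,\qquad z_k:=r_k-\ell_k\tau_k,\qquad v_k(\alpha):=-4^{s_k}\ell_k\,u_k\Big(\frac{r_k-\alpha}{\ell_k}\Big).$$
The notch $v_k$ is nonpositive and is supported on $S_k:=[r_k-\ell_k,r_k]$. Its slope is at least $4^{s_k}$ on $(z_k,r_k)$, is nonpositive elsewhere, and has absolute value at most $3\cdot4^{s_k}$. By (U2),
$$8\varepsilon\le\tfrac{4}{25}\ell_k\le z_{k-1}-z_k\le\ell_k\le\tfrac1{2m}. \tag{6}$$
In particular, all the sets $S_k$ lie in $[1/2,\infty)$.

Let $\chi$ be an even $C^\infty$ probability density supported in $[-1,1]$, nonincreasing on $[0,1]$, and with $\chi(0)\le1$. Then $\int|\chi'|\le2$. Put $\chi_\varepsilon(\alpha):=\chi(\alpha/\varepsilon)/\varepsilon$. For $1\le k\le m$, define
$$g_i^{(k)}(\alpha):=-\alpha+\sum_{j\le k,\ c_j=i}v_j(\alpha),\qquad \phi_i^{(k)}:=g_i^{(k)}*\chi_\varepsilon,$$
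and $\Phi^{(k)}:=(\phi_1^{(k)},\dots,\phi_p^{(k)})$. The hard instance is $\Phi^{(m)}$, and the others are used in the analysis. An evaluation of $\phi_i^{(k)}$ at $y$ depends only on the restriction of $g_i^{(k)}$ to $[y-\varepsilon,y+\varepsilon]$.

**Lemma 4.** *For $1\le k\le m$, we have $\Phi^{(k)}\in\mathcal P(p,\kappa)$. Its components $\phi_i$ satisfy:*

*(a) $\phi_i(\alpha)\le-\alpha$ for all $\alpha$;*

*(b) $\phi'_{c_j}\ge3$ on $[z_j+\varepsilon,\ z_{j-1}+\varepsilon]$, for each $j\le k$;*

*(c) $\phi_i'(\alpha)\le-1$, unless $\alpha\in(z_j-\varepsilon,\ z_{j-1}+3\varepsilon)$ for some $j\le k$ with $c_j=i$.*

*Proof.* Consider two notches $j<l$ of the same objective. By (4), $l\ge j+2$. Hence $r_l\le z_{j+1}+2\varepsilon<z_j$, so $S_l$ lies to the left of $z_j$.

We claim that $S_j\cap S_l\ne\emptyset$ implies $s_j<s_l$. Suppose that $s_l\le s_j$. By (4), there is $t$ with $j<t<l$ and $s_t<s_j$, so $\ell_t\ge20\ell_j$. By (6),
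$$r_j-r_l=z_{j-1}-z_{l-1}\ge z_{t-1}-z_t\ge\tfrac4{25}\ell_t>\ell_j.$$
Thus the supports are disjoint, proving the claim.

It follows that the notches of one objective that cover a given point have distinct levels. Omitting the superscript $(k)$, we obtain almost everywhere
$$|g_i'|\le1+3\sum_{s=1}^h4^s\le4^{h+1}.$$
On $(z_j,r_j)$, any other notch of $c_j$ that is present precedes $j$, and so has a smaller level. Hence, almost everywhere on this interval,
$$g'_{c_j}\ge-1+4^{s_j}-3\sum_{s=1}^{s_j-1}4^s=3.$$
Outside the intervals $(z_j,r_j)$ with $j\le k$ and $c_j=i$, we have $g_i'\le-1$ almost everywhere. Also $g_i(\alpha)\le-\alpha$. Convolution with $\chi_\varepsilon$ preserves affine functions, and (a), (b) and (c) follow.

Near $0$ we have $\phi_i(\alpha)=-\alpha$. By (b), the index $c_1$ is violated at $1$. Finally, by (5),
$$|\phi_i''|=|g_i'*\chi_\varepsilon'|\le2\cdot4^{h+1}/\varepsilon=3200\,m\,5^n(4R)^{h-1}\le\kappa.\qquad\square$$

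### 4.4 The behavior of an arbitrary implementation

Fix an implementation and its seed, so that the only randomness comes from $u_1,\dots,u_m$. Let $y_{k,t}$ be the point of the $t$-th evaluation in the run on $\Phi^{(k)}$, if there is one. It depends only on $u_1,\dots,u_k$. Let $\mathcal H$ be the event that
$$\operatorname{dist}(y_{k,t},S_l)\le\varepsilon\quad\text{for some } t\le T\text{ and some } k<l\le m\text{ with }c_k=c_l.$$

**Lemma 5.** *We have $\mathbb P(\mathcal H)\le1/8$.*

*Proof.* Fix such $t$, $k$ and $l$, and take $j$ as in (4). Then $\ell_j\ge R\ell_l$. Condition on all the functions $u_1,\dots,u_m$ except $u_j$. Since $j>k$, this fixes $y_{k,t}$. Since $j<l$ and
$$r_l=1+2l\varepsilon-\sum_{j'<l}\ell_{j'}\tau_{j'},$$
property (U2) shows that the conditional density of $r_l$ is at most $5/(2\ell_j)$.

The inequality $\operatorname{dist}(y_{k,t},S_l)\le\varepsilon$ confines $r_l$ to an interval of length $\ell_l+2\varepsilon\le2\ell_l$. Its probability is therefore at most $5\ell_l/\ell_j\le5/R$. There are at most $m^2T/2$ triples $(t,k,l)$, and $R=20m^2T$. $\square$

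Outside $\mathcal H$, an inexpensive run has to visit every notch.

**Lemma 6.** *Suppose that $\mathcal H$ does not occur and that the run on $\Phi^{(m)}$ has cost at most $T$. Then, for $1\le k\le m$, the runs on $\Phi^{(k)},\dots,\Phi^{(m)}$ coincide up to the end of call $k$, with $i_k=c_k$ and $|\alpha_k-z_k|\le\varepsilon$. The run on $\Phi^{(m)}$ makes exactly $m$ calls.*

*Proof.* We argue by induction, starting from $\alpha_0=z_0$. Assume that the runs on $\Phi^{(k)},\dots,\Phi^{(m)}$ coincide until $\alpha_{k-1}$ is produced, that $|\alpha_{k-1}-z_{k-1}|\le\varepsilon$, and that $i_{k-1}=c_{k-1}$ if $k>1$.

For $l>k$, inequality (6) gives $r_l\le z_k+2\varepsilon\le\alpha_{k-1}-5\varepsilon$. Thus Step 1 returns the same values at $\alpha_{k-1}$ in all these runs.

By Lemma 4(b), the index $c_k$ is violated at $\alpha_{k-1}$. By (6), this point belongs to $(z_j-\varepsilon,z_{j-1}+3\varepsilon)$ only if $j\in\{k-1,k\}$. If $k>1$, the index $c_{k-1}$ is not violated, because $\alpha_{k-1}$ is acceptable for it. By Lemma 4(a) and (c), $c_k$ is the only violated index. Hence $i_k=c_k$.

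Now consider call $k$. As long as the runs coincide, their next evaluation is an evaluation of objective $c_k$ at a point $y_{k,t}$. Here $t\le T$, by the assumption on the cost. Since $\mathcal H$ does not occur, no notch $l>k$ affects the answer. Thus the runs coincide throughout the call, which ends because the cost is finite.

The returned point $\alpha_k<\alpha_{k-1}\le z_{k-1}+\varepsilon$ is acceptable for $c_k$ in the instance $\Phi^{(k)}$. For that instance, Lemma 4(b) excludes $\alpha_k\ge z_k+\varepsilon$, and Lemma 4(c) excludes $\alpha_k\le z_k-\varepsilon$. This completes the induction.

Finally, $\alpha_m$ is acceptable for $c_m$. By (6) and Lemma 4(a) and (c), no other index is violated there, so the algorithm stops. $\square$

Next we show that each call is expensive. Let $\mathcal Q_k$ be the event that the run on $\Phi^{(k)}$ has all the following properties:

- if $k>1$, it coincides with the run on $\Phi^{(k-1)}$ up to the end of call $k-1$;
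- it completes call $k$, with $|\alpha_{k-1}-z_{k-1}|\le\varepsilon$ and $|\alpha_k-z_k|\le\varepsilon$;
- it makes at most $n/8$ evaluations during call $k$.

**Lemma 7.** *For $1\le k\le m$, we have $\mathbb P(\mathcal Q_k)\le2^{-n/3}$.*

*Proof.* Condition on $u_1,\dots,u_{k-1}$ and on the parameter $\xi_0$ of $u_k$. This fixes $r_k$. Only the string $\omega\in\{1,3\}^n$ of $u_k$ remains random, and we count the strings for which $\mathcal Q_k$ occurs. All of them give the same history up to the end of call $k-1$.

An evaluation at $y$ depends on $\omega$ only through the restriction of $u_k$ to the window
$$W(y):=\{(r_k-\alpha)/\ell_k:\ |\alpha-y|\le\varepsilon\},$$
whose length is at most $5^{-n-2}$. We have $W(\alpha_{k-1})\subset[0,2/25]$, so this window misses $J_0$. By (U3), the evaluations at $\alpha_{k-1}$ do not depend on $\omega$.

For $1\le\nu\le n$, the $2^\nu$ possible intervals $J_\nu$ are at mutual distance at least $5^{-\nu-1}$. Hence a window meets at most one of them for each $\nu$, and the intervals that it meets are nested. We can therefore assign to each $y$ a string $\gamma(y)\in\{1,3\}^n$ such that
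$$W(y)\cap J_\nu\ne\emptyset\quad\Longrightarrow\quad\omega\text{ and }\gamma(y)\text{ have the same first }\nu\text{ entries}. \tag{7}$$

Let $y_1,y_2,\ldots$ be the points evaluated in call $k$. Let $\pi_t$ be the greatest length of a prefix that $\omega$ shares with one of $\gamma(y_1),\dots,\gamma(y_t)$. We claim that $\pi_1,\dots,\pi_t$ determine the first $t$ answers.

By induction, they determine $y_1,\dots,y_t$. Let $t'$ be the first index with $\pi_{t'}=\pi_t$. The longest common prefix of $\omega$ and $\gamma(y_{t'})$ then has length exactly $\pi_t$. If $\pi_t=n$, this determines $\omega$. Otherwise it determines the first $\pi_t+1$ entries of $\omega$, because each entry has only two possible values. In that case $W(y_t)$ misses $J_{\pi_t+1}$ by (7), and (U3) determines the answer. This proves the claim.

On $\mathcal Q_k$, the window $W(\alpha_k)$ contains $\tau_k\in J_n$, so $\omega=\gamma(\alpha_k)$. Put $t_*:=\lfloor n/8\rfloor$, and extend $(\pi_t)$ to length $t_*$ by appending copies of $n$. Two strings with the same extended sequence produce the same answers, end the call at the same time, and give the same $\alpha_k$. Hence they are equal.

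The sequence $(\pi_t)$ is nondecreasing with values in $\{0,\dots,n\}$. The number of strings is thus at most
$$\binom{n+t_*}{t_*}\le8^{t_*}(8/7)^n\le2^{3n/8+n/4}\le2^{2n/3},$$
where the first inequality follows by expanding $(1/8+7/8)^{n+t_*}=1$. Dividing by $2^n$ completes the proof. $\square$

**Theorem 2.** *Let $p,h,T\ge1$, $n\ge0$ and $1\le m\le M(p,h)$ be integers satisfying (5). There is a random instance in $\mathcal P(p,\kappa)$, with $C^\infty$ components, on which every implementation of Algorithm 1 has the following properties.*

*(a) With probability at least $7/8$, the cost exceeds $T$ or exactly $m$ calls are made.*

*(b) If $2^{n/3}\ge8m$, then, with probability at least $3/4$, the cost exceeds $T$ or exactly $m$ calls are made, each with more than $n/8$ evaluations.*

*Proof.* Take $\Phi^{(m)}$, whose distribution does not depend on the implementation. It suffices to prove the estimates for each fixed seed. Part (a) follows from Lemmas 5 and 6.

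For part (b), Lemmas 5 and 7 show that $\mathcal H\cup\mathcal Q_1\cup\dots\cup\mathcal Q_m$ has probability at most $1/8+m2^{-n/3}\le1/4$. Suppose that this event does not occur and that the cost is at most $T$. By Lemma 6, the first two properties defining $\mathcal Q_k$ hold for every $k$, so the third fails. By the same lemma, call $k$ is identical on $\Phi^{(k)}$ and $\Phi^{(m)}$. $\square$

The instances of Theorem 2 are multiobjective problems in one variable, with $F=\Phi^{(m)}$, $x=0$ and $d=1$. Started at $\alpha_0=1$, the algorithm of [7] enters its selection phase immediately.

## 5 The best possible performance of Algorithm 1

Throughout this section, $\lambda:=\log\kappa$. We first combine Theorems 1 and 2 into the main result.

**Theorem 3.** *For each fixed $p\ge1$, as $\kappa\to\infty$,*
$$E(p,\kappa)=\Theta\!\left(\frac{(\log\kappa)^p}{(\log\log\kappa)^{p-1}}\right),$$
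*where the implied constants depend on $p$. The upper bound is attained by Algorithm 2 with $B_s=s+1$, which is deterministic and does not use $\kappa$.*

*Proof.* For $B_s=s+1$ we have $\eta_h=1/(h+1)!$. By Stirling's formula, the least $h$ with $\eta_h\le\delta$ is $(1+o(1))\lambda/\log\lambda$. Thus (3) equals
$$(1+o(1))\,\frac{\log_2\kappa}{(p-1)!}\Big(\frac{\lambda}{\log\lambda}\Big)^{p-1}.$$

For the lower bound, take
$$h=\Big\lfloor\frac{\lambda}{7p\log\lambda}\Big\rfloor,\qquad m=M(p,h),\qquad n=\lfloor\lambda/4\rfloor,\qquad T=mn.$$
For large $\kappa$ we have $m\le(h+1)^{p-1}\le\lambda^{p-1}$ and $80m^2T\le\lambda^{3p}$. Therefore
$$(80m^2T)^{h-1}\le\kappa^{3/7},\qquad5^n\le\kappa^{3/7},\qquad3200m\le\kappa^{1/7}.$$
So (5) holds, and also $2^{n/3}\ge8m$. By Theorem 2(b), every implementation has cost greater than $mn/8$ with probability at least $3/4$. Hence its expected cost on some fixed instance is at least $3mn/32$. Since $m\ge h^{p-1}/(p-1)!$, the result follows. $\square$

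A more thorough inner solver can save outer iterations at the expense of evaluations. Let $N(p,\kappa,T)$ be the least $N$ such that some implementation, for every instance in $\mathcal P(p,\kappa)$ and every seed, has cost at most $T$ and makes at most $N$ calls. Because the same binomial coefficient appears in Theorems 1 and 2, we can describe this trade-off precisely.

**Corollary 1.** *Fix $p\ge2$.*

*(a) Let $h\ge2$ be an integer, and let $1/h<\theta<1/(h-1)$. For all sufficiently large $\kappa$,*
$$N(p,\kappa,\lfloor\kappa^\theta\rfloor)=\binom{p+h-1}{h}.$$

*(b) Suppose that the integers $T=T(\kappa)$ satisfy $\log T/\log\log\kappa\to\infty$ and $\log T/\log\kappa\to0$. Then*
$$N(p,\kappa,T)=\frac{1+o(1)}{(p-1)!}\Big(\frac{\log\kappa}{\log T}\Big)^{p-1}.$$

*Proof.* For the upper bounds, we apply Theorem 1 with all bases equal to $\lceil\delta^{-1/h}\rceil=O(\kappa^{1/h})$. For the lower bounds, we apply Theorem 2(a) with $n=0$ and $m=M(p,h)$.

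In case (a), the cost (3) is $O(\kappa^{1/h})=o(\kappa^\theta)$. The right-hand side of (5) is $O(\kappa^{\theta(h-1)})=o(\kappa)$. Both theorems therefore apply and give $M(p,h)$.

In case (b), put $H:=\lambda/\log T$, which tends to infinity, and fix $\zeta\in(0,1)$. Every fixed power of $\lambda$ is $T^{o(1)}$, and so is $M(p,h)$ for $h=O(H)$. For $h=\lceil(1+\zeta)H\rceil$, the cost (3) is at most $T^{1/(1+\zeta)+o(1)}\le T$. For $h=\lfloor(1-\zeta)H\rfloor$, the right-hand side of (5) is at most $T^{(1+o(1))h}\le\kappa$. Thus, for large $\kappa$,
$$M(p,\lfloor(1-\zeta)H\rfloor)\le N(p,\kappa,T)\le M(p,\lceil(1+\zeta)H\rceil).$$
Since $M(p,h)\sim h^{p-1}/(p-1)!$ and $\zeta$ is arbitrary, the proof is complete. $\square$

Finally, we let the number of objectives grow. For $p\ge2$, define
$$\Gamma(p,\kappa):=\min_{h\ge1}\ \max\{M(p,h),\ \kappa^{1/h}\},$$
where $h$ ranges over the integers. The minimum exists because $M(p,h)\ge h+1$.

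**Corollary 2.** *There are constants $C$ and $\kappa_0$, independent of $p$, such that*
$$\tfrac78\,\Gamma(p,\kappa)^{1/4}\le E(p,\kappa)\le C\,\Gamma(p,\kappa)^3$$
*whenever $\kappa\ge\kappa_0$ and $2\le p\le\kappa$. In particular,*
$$E\big(\lceil\sqrt{\log\kappa}\,\rceil,\kappa\big)=\exp\big(\Theta(\sqrt{\log\kappa})\big),$$
*so $E(p,\kappa)$ is not bounded by any polynomial in $p$ and $\log\kappa$.*

*Proof.* Write $\Gamma=\Gamma(p,\kappa)$, and let $h_*$ attain the minimum. Then $\Gamma\ge p$, $\Gamma\ge h_*$ and $\Gamma\ge\kappa^{1/h_*}\ge\lambda/h_*$. Hence $\lambda\le\Gamma^2$, so $\Gamma\to\infty$ as $\kappa\to\infty$, uniformly in $p$. With all bases equal to $\lceil\delta^{-1/h_*}\rceil=O(\Gamma)$, the cost (3) is $O(\Gamma^3)$.

For the lower bound, the choice $h=1$ shows that $\Gamma\le\kappa$. Let $g$ be the least positive integer with $\kappa^{1/g}<\Gamma$. Then $\Gamma^{g-1}\le\kappa$, and $M(p,g)\ge\Gamma$ by the definition of $\Gamma$. Put $h:=\lceil g/4\rceil$, so that $h-1\le(g-1)/4$.

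The number $M(p,h)$ counts the monomials of degree $h$ in $p$ variables, and each monomial of degree $4h$ is a product of four of these. Hence
$$M(p,h)^4\ge M(p,4h)\ge M(p,g)\ge\Gamma.$$
We may thus take $m=T=\lceil\Gamma^{1/4}\rceil$ and $n=0$. For large $\Gamma$ we have $80m^3\le\Gamma$ and $3200m\le\Gamma^{3/4}$. The right-hand side of (5) is then at most $\Gamma^{3/4}\,\Gamma^{(g-1)/4}\le\kappa$. By Theorem 2(a), the cost is at least $m$ with probability at least $7/8$.

Now let $p=\lceil\sqrt\lambda\,\rceil$. If $h\ge p-1$, then $M(p,h)\ge\binom{2p-2}{p-1}\ge2^{p-1}$. If $h<p-1$, then $\kappa^{1/h}\ge e^{\sqrt\lambda}\ge2^{p-1}$. On the other hand, $h=p$ gives $\Gamma\le4^p$. Therefore $\log\Gamma=\Theta(\sqrt\lambda)$. $\square$

## 6 Final remarks

For fixed $p$, we have determined the order of the best worst-case cost of the selection phase of [7], over all inner solvers and all rules for choosing a violated index. Each additional objective multiplies this order by $\log\kappa/\log\log\kappa$. An improvement must change the outer algorithm, for example by evaluating other objectives before a scalar search has finished. Higher derivatives would not help, since the proof of Theorem 2 uses only that an answer at $y$ is determined by the unsmoothed function on $[y-\varepsilon,y+\varepsilon]$.

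Nonconvexity is essential. If $\phi_i$ is convex and $\alpha_k$ is acceptable for $i$, then $i$ is not violated anywhere in $(0,\alpha_k]$. Convex problems therefore need at most $p$ calls. Our examples have features at many scales and require large $\kappa$, so they do not conflict with the small iteration counts reported in [7]. We have not tested Algorithm 2 numerically and make no claim about its typical speed.

Two quantitative questions remain open: the leading constant in Theorem 3, and the gap between the exponents $1/4$ and $3$ in Corollary 2.
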